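# The Population Complexity of Online One-Class Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online collaborative filtering (CF) in which a user who is recommended an item she likes buys it with probability $p$, and every other recommendation is met with silence. We ask how many users are needed to keep the long-run purchase rate within $\epsilon$ of that of an oracle, and how often an ignored item should be recommended again. We prove that the absence of negative ratings multiplies the required number of users by $\min\{1/p,1/\epsilon\}$. Up to constants and an arbitrarily small relative change of $\epsilon$, this holds for every distribution of noisy preferences over a fixed number of user types. If a fraction $\mu$ of the dislikes goes unreported, the factor is $\max\{1,\min\{1/p,\mu/\epsilon\}\}$. For items that are independently likable or not, we determine the optimal loss, including its leading constant. With $n$ users per type, repeating a recommendation pays exactly when $np^2$ is below an explicit threshold. The loss then has order $1/\sqrt n$, compared with $1/n$ when negative ratings are available.

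## 1 Introduction

A recommender system must keep trying new items, because its users consume the old ones. Collaborative filtering divides the cost of these trials among users of similar taste, so its long-run performance improves with the size of the population.

Often the only visible outcome of a trial is a purchase. Heckel and Ramchandran [1] introduced a model for this *one-class* problem. Each user has a hidden rating of each item. A user who likes a recommended item responds with probability $p$ (their $p_{\mathrm f}$), and a user who dislikes it never responds. They found that, after the cold start, the number of ratings their algorithm needs is essentially independent of $p$.

Their model allows an ignored item to be recommended again. They also point to the number of purchases as a natural reward, but analyze the number of *likable* recommendations instead. Once repetition is allowed, these rewards differ sharply. Offering a likable item forever to a user whose hidden rating is negative earns full credit under the second reward, and sells nothing.

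In this paper we keep purchases as the reward and ask how often an ignored item should be shown again. If each user sees an item once, only a fraction $p$ of its audience considers it, and the system must discover new items $1/p$ times as fast. If each user sees it many times, the recommendations go increasingly to users who have already rejected it. With negative ratings there is no such dilemma, since the system can repeat until it gets an answer.

Our main result quantifies the cost of this dilemma for arbitrary noisy preferences. At accuracy $\epsilon$, a one-class system with $n$ users per type performs like a two-class system with about $n\max\{p,\epsilon\}$ users per type. Consequently, if the two-class loss decays as $n^{-\alpha}$, then for small $p$ the one-class loss decays as $n^{-\alpha/(1+\alpha)}$. For likable and non-likable items we also find the leading constant of the loss and the best number of repetitions. In the worst case over preferences, the number of users needed rises from $\epsilon^{-2}$ to $\epsilon^{-3}$.

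These results bear on the design of feedback. Negative ratings remain valuable long after the cold start, but most of their value depends on their being almost complete. If nine out of ten dislikes are reported, the exponent of the loss for small $p$ is the same as if none were. Our lower bounds hold at every horizon. Our upper bounds concern the long run, and we do not optimize the cold start or the running time.

**Related literature:** The model of [1] extends the two-class model of Bresler, Chen and Shah [2]. For noiseless two-class feedback, Bresler and Karzand [3] showed that user structure gives a long-run loss of order $1/n$, and [4] adds item structure. Closest to us is the work of Ariu et al. [5]. They treat noisy ratings and randomly drawn items, and obtain the order $1/(\Delta n)$ for item clusters with gap $\Delta$. Adversarial preferences are studied in [6]. In [2–6] every recommendation is rated and none is repeated, so our question does not arise.

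That an unsuccessful attempt lowers the value of the next one is the basis of search theory [7], and the effect has been measured in recommender systems [8]. Kim, Vojnović and Yun [9, 10] study infinitely many arms whose means are assumed to decay with use. For power-law distributions of the means they find, up to logarithms, a change of exponent of the same form as ours. Here the decay is caused by the missing feedback, and the comparison holds for each distribution separately, without logarithmic factors.

We borrow three tools. The reduction to a single item is in the spirit of Whittle's relaxation [11]. The rule that drops an item once its likelihood ratio falls below one is from quickest search [12, 13]. Our upper bound uses a Bernoulli factory [14], in the form due to Huber [15].

**Outline:** Section 2 defines the model and Section 3 the algorithm. Section 4 states the results, and Section 5 illustrates them numerically. All proofs are in the supplementary material.

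## 2 Model and learning problem

**Model:** There are $K$ user types with $n$ users each, so $N=Kn$ users in total. The supply of items is unlimited. Each item has a preference vector $\theta\in[0,1]^K$, drawn independently from a distribution $F$. The coordinates of $\theta$ may be dependent. Given $\theta$, each user of type $k$ likes the item independently with probability $\theta_k$. This hidden rating is drawn once and never changes.

At each time step, the algorithm recommends to each user one item that she has not rated. She *looks* at the recommendation with probability $p\in(0,1]$.

- If she looks and likes the item, she buys it. This is a positive rating.
- If she looks and dislikes it, she gives a negative rating with probability $1-\mu$.
- In all other cases she is silent.

The coins for looking and reporting are tossed afresh at each recommendation, and the algorithm observes only ratings. The feedback of [1] is the case $\mu=1$, and two-class feedback is the case $\mu=0$. Unlike [1], and like [3, 5], we draw the items at random. The algorithm knows $F$, $p$, $\mu$ and the horizon $T$, but not the users' types.

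**Learning problem and reward:** Let $a_k$ be the largest point in the support of $\theta_k$, and let $\bar a=\frac1K\sum_k a_k$. An oracle that knows the types and all preference vectors can approach $p\bar a$ purchases per recommendation, and cannot exceed it. We define the *loss* of an algorithm as

$$\bar a-\frac{\mathbb E[\text{number of purchases up to time }T]}{pNT},$$

in the worst case over the assignment of users to types. Let $\ell_{p,\mu}(n)$ be the limit of the optimal loss as $T\to\infty$. By Lemma 1 below, this limit exists, is non-increasing in $n$, and is a lower bound on the loss at every $T$. The *population complexity* is

$$n_{p,\mu}(\epsilon)=\min\{n:\ \ell_{p,\mu}(n)<\epsilon\}.$$

It is finite by Proposition 1. We show in Section 6 that

$$\ell_{p,0}(n)=\ell_{1,\mu}(n)=\ell_{1,0}(n)\le \ell_{p,\mu}(n).\tag{1}$$

Thus the two-class problem can be defined either by $\mu=0$ or, as in [1], by $p=1$. We write $\ell_{\rm two}$ and $n_{\rm two}$ for its loss and population complexity.

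## 3 Campaign-CF algorithm

The algorithm handles each item by a separate *campaign*. A campaign is a randomized rule for a single item that knows the users' types. Based on the responses so far, it either stops or names the next user to receive the item. We require a finite, positive expected length.

Our campaigns are built from *blocks*. A block with *cap* $r$ picks a user who has not yet received the item, and recommends it to her until she rates it or has received it $r$ times. The *threshold campaign* with parameters $(r,\vartheta)$ runs blocks on the users of one type. It stops when the fraction of blocks that ended in a purchase falls below $\vartheta$, or when no user is left.

**Example 1.** Let $p=0.1$ and $\mu=1$, and let $\theta_k$ be $3/4$ or $1/4$ with equal probability. Suppose that an item is known to have $\theta_k=3/4$. After 1, 5 and 11 silences, a user likes it with probability $0.73$, $0.64$ and $0.48$. After 11 silences, an untested item is therefore the better recommendation. The cap limits this decay, while the threshold removes bad items. For instance, with $\vartheta=1/3$ and block outcomes $1,0,0,1,0,0,0$, the campaign stops after the seventh user.

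Campaign-CF takes as input a campaign of bounded length and a batch size $B$.

**Similarity exploration:** In each of the first $\lceil\sqrt T\rceil$ steps, recommend one new item to all users. Then select the assignment of users to types that maximizes the likelihood of the purchases.

**Frames:** Divide the remaining time into frames. At the start of a frame, launch $B$ copies of the campaign on new items. Each copy uses its own uniformly random relabeling of the users within each type. Every running copy then names its next user. Each user serves her requests one per time step, and the frame ends when all requests are served. Idle users receive new items that are not used again.

## 4 Main result

Our main result compares the population complexity with and without negative ratings.

**Theorem 1.** *Suppose that $\sigma=\min_k a_k(1-a_k)>0$. Pick $\eta\in(0,1)$ and set $C=10^4K^2/(\sigma\eta^2)$. For $p,\mu\in(0,1]$ and $\epsilon>0$, let*

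$$s=\min\{1,\ \max\{p,\ \epsilon/\mu\}\}.$$

*Then*

$$\frac{n_{\rm two}((1+\eta)\epsilon)-4}{Cs}\ \le\ n_{p,\mu}(\epsilon)\ \le\ \frac{C\,n_{\rm two}((1-\eta)\epsilon)}{s}.$$

*If the coordinates of $\theta$ are i.i.d., then $K$ may be replaced by $1$ in $C$.*

The only assumption is that the ratings of the best items are noisy. The theorem needs no separation between types, no gap between items, and no formula for $n_{\rm two}$. For example, if $\ell_{\rm two}(n)\asymp n^{-\alpha}$ with $\alpha>0$, then for large $n$, uniformly in $p$ and $\mu$,

$$\ell_{p,\mu}(n)\asymp\max\Big\{n^{-\alpha},\ \min\big\{(np)^{-\alpha},\ (\mu/n)^{\alpha/(1+\alpha)}\big\}\Big\}.$$

The proof consists of two simulations.

a) A one-class system does not know who has already looked at an item, so in effect it samples its audience with replacement. To keep the share of wasted looks below $\epsilon$, it can typically reach only a fraction of order $s$ of the users. A two-class system with that many users can imitate it.

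b) Conversely, about $1/s$ short blocks can be converted into one rating with exactly the two-class distribution.

The simulation in b) uses the same order of *ratings* per item as the two-class system. This agrees with the finding of [1] on the number of ratings. The cost of the missing dislikes appears in the number of *users*.

### 4.1 How often to repeat a recommendation

We now consider likable and non-likable items, as in [1]. Let the $\theta_k$ be independent, equal to $a=\frac12+\Delta$ with probability $\nu$ and to $b=\frac12-\Delta$ otherwise. With natural logarithms, define

$$\kappa=1-\frac{b\log(a/b)}{a-b},\qquad \Gamma=\frac{1-\nu}{\nu\kappa},\qquad \Phi=\min_{r=1,2,\dots}\Big\{\frac{\Gamma}{npr}+\frac{ab}{2}\,p(r-1)\Big\}.$$

**Theorem 2.** *Suppose that $0<\Delta\le1/4$ and $0<\nu\le1/2$.*

*(i) For all $K$, $n$ and $p$, up to numerical constants,*

$$\ell_{p,1}(n)\asymp\min\Big\{\Delta,\ \frac1{\nu\Delta np},\ \frac1{\sqrt{\nu\Delta n}}\Big\}.$$

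*(ii) Fix $\nu$ and $\Delta$, and let $n\to\infty$ and $p\to0$ at arbitrary relative speeds. Then $\ell_{p,1}(n)=(1+o(1))\Phi$. This is attained by a threshold campaign whose cap is a minimizer in $\Phi$.*

The first term of $\Phi$ is the cost of finding likable items. The second is the cost of showing them to users who have silently rejected them. The best cap is the smallest $r$ with

$$r(r+1)\ \ge\ \frac{2\Gamma}{ab\,np^2}.$$

The proof also shows that an algorithm that never repeats loses at least $(1-o(1))\Gamma/(np)$ as $p\to0$ and $np\to\infty$. To leading order, repetition therefore pays exactly when $np^2<\Gamma/(ab)$. Far below this threshold, the loss is $(1+o(1))\sqrt{2ab\Gamma/n}$, which does not depend on $p$. In particular, the loss can be small even when $np\ll1$, whereas the guarantee of [1] requires $n$ to be at least of order $1/p$.

### 4.2 Worst-case preferences

Threshold campaigns also work without a gap between items.

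**Proposition 1.** *Let $F$ be arbitrary, and suppose that $\mathbb P[\theta_k\ge a_k-\gamma]\ge\nu>0$ for all $k$. Then, for all $p$ and $\mu$,*

$$\ell_{p,\mu}(n)\le\gamma+2\min\{(\nu np)^{-1/2},\ (\nu n)^{-1/3}\}.$$

For $\gamma=0$, $\mu=1$ and $1/n\le\nu\le1/2$, this is tight up to a numerical constant. To see this, apply Theorem 2(i) with $\Delta=\min\{\frac14,(\nu np)^{-1/2},(\nu n)^{-1/3}\}$. The worst-case population complexity over this class thus has order $1/(\nu\epsilon^2)$ with negative ratings. Without them it has order $1/(\nu\epsilon^3)$ once $p\le\epsilon$.

### 4.3 Noise is necessary

The assumption $\sigma>0$ cannot be dropped. Let $K=1$ and $\theta\in\{0,1\}$, with $\mathbb P[\theta=1]=\nu\in(0,1)$. A single purchase now proves that everybody likes the item, so repetition wastes nothing. We verify in Section 6 that

$$\ell_{p,\mu}(n)=\frac{1-\nu}{1-\nu+\nu n}\qquad\text{for all }p,\mu.\tag{2}$$

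In this example, negative ratings have no long-run value.

## 5 Numerical illustration

The table evaluates the asymptotic formula of Theorem 2, and is not a simulation. We take $\Delta=1/4$, $\nu=1/2$ and $p=0.01$. Then $\Gamma\approx2.22$, and repetition pays below about $118{,}000$ users per type.

| $n$ | best cap | $\Phi$ | value at $r=1$ |
|---|---|---|---|
| $10^3$ | 15 | 0.028 | 0.22 |
| $10^4$ | 5 | 0.0082 | 0.022 |
| $10^5$ | 2 | 0.0020 | 0.0022 |
| $10^6$ | 1 | 0.00022 | 0.00022 |

## References

[1] R. Heckel and K. Ramchandran. The sample complexity of online one-class collaborative filtering. ICML, 2017. arXiv:1706.00061.

[2] G. Bresler, G. H. Chen and D. Shah. A latent source model for online collaborative filtering. NIPS, 2014.

[3] G. Bresler and M. Karzand. Regret bounds and regimes of optimality for user-user and item-item collaborative filtering. arXiv:1711.02198.

[4] M. Karzand and G. Bresler. Optimal sequential recommendations: exploiting user and item structure. arXiv:2504.19476.

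[5] K. Ariu, N. Ryu, S.-Y. Yun and A. Proutière. Regret in online recommendation systems. NeurIPS, 2020.

[6] S. Pasteris, F. Vitale, M. Herbster, C. Gentile and A. Panisson. Adversarial online collaborative filtering. ALT, 2024.

[7] B. O. Koopman. The theory of search III. *Operations Research* 5, 1957.

[8] P. Lee, L. V. S. Lakshmanan, M. Tiwari and S. Shah. Modeling impression discounting in large-scale recommender systems. KDD, 2014.

[9] J. Kim, M. Vojnović and S.-Y. Yun. Rotting infinitely many-armed bandits. arXiv:2201.12975.

[10] J. Kim, M. Vojnović and S.-Y. Yun. An adaptive approach for infinitely many-armed bandits under generalized rotting constraints. arXiv:2404.14202.

[11] P. Whittle. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.* 25A, 1988.

[12] L. Lai, H. V. Poor, Y. Xin and G. Georgiadis. Quickest search over multiple sequences. *IEEE Trans. Inf. Theory* 57, 2011.

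[13] K. Chandrasekaran and R. Karp. Finding a most biased coin with fewest flips. COLT, 2014.

[14] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4, 1994.

[15] M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.* 25, 2016. arXiv:1308.1562.

# Supplementary material

## 6 Proof of Theorem 1

For a campaign, let $L_k$ be the number of recommendations to users of type $k$, and let $P$ be the number of purchases. Define its *volume*, *regret* and *loss* as

$$V=p\max_k\mathbb E[L_k],\qquad R=p\sum_ka_k\mathbb E[L_k]-\mathbb E[P],\qquad \bar a-\frac{\mathbb E[P]}{KV}.$$

The campaign is *balanced* if $p\,\mathbb E[L_k]=V$ for all $k$. Its loss is then $R/(KV)$. The next two lemmas are proven in Sections 6.3 and 6.4.

**Lemma 1 (One item suffices).** *The limit $\ell_{p,\mu}(n)$ exists. It equals the infimum of the loss over all campaigns, and also over balanced campaigns of bounded length. No algorithm has a smaller loss at any horizon, even if it is told the types.*

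Let $q=1-p$ and $q_0=1-(1-\mu)p$. These are the probabilities of silence for a user who likes and who dislikes the item. Set

$$h_j(x)=\frac{xq^j}{xq^j+(1-x)q_0^j}.$$

In sums over recommendations, $k$ denotes the recipient's type and $j$ the number of times she has received the item before.

**Lemma 2 (Cost of silence).** *For every campaign,*

$$R=p\,\mathbb E\sum_{\rm recs}\big(a_k-h_j(\theta_k)\big),\qquad a_k-h_j(\theta_k)\ge a_k(1-a_k)\big(1-(1-\mu p)^j\big).\tag{3}$$

*Given $\theta$, a block of type $k$ with cap $r$ ends in a purchase with probability $w\theta_k$, where $w=1-q^r$. Its expected length is $w(1+(1-\theta_k)\zeta)/p$, where $\zeta\ge0$ does not depend on $\theta$. If $p(r-1)\le1$, then*

$$w\ge pr\Big(1-\frac{p(r-1)}2\Big)\ge\frac{pr}2,\qquad \zeta\le\frac{\mu p(r-1)}{2-p(r-1)}.\tag{4}$$

**Polls and the proof of (1):** Call a campaign for $(p,\mu)=(1,0)$ a *poll*, and call its recommendations *queries*. Given $\theta$, the queries to type $k$ return independent Bernoulli$(\theta_k)$ answers.

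A poll can imitate any campaign. It tosses the coins for looking and reporting itself. Whenever a simulated user of type $k$ looks for the first time, it queries a new user of type $k$ to obtain her hidden rating. Let $X_k$ count these first looks, and let $Y_k$ count the other looks by type $k$. A purchase can occur only at a first look, so

$$\mathbb E[X_k+Y_k]=p\,\mathbb E[L_k],\qquad \mathbb E[P]=\sum_k\mathbb E[\theta_kX_k].\tag{5}$$

The poll has the same expected purchases and no larger volume. Hence $\ell_{1,0}\le\ell_{p,\mu}$. Conversely, a poll can be run with the same loss at $(p,0)$ by repeating each recommendation until it is rated. It can be run at $(1,\mu)$ by reading silence as a dislike. This proves (1).

**Proof of (2):** Recommend the item once. If it is bought, recommend it to every other user until she buys. The regret is $p(1-\nu)$ and the volume is $p(1+\nu(n-1))$, which gives the upper bound. A poll that makes at least one query has $R\ge1-\nu$ and $\mathbb E[P]\le\nu n$, and its loss is $R/(R+\mathbb E[P])$. Together with (1), this gives the lower bound.

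**Separate types:** Let $\ell^{(k)}$ be the optimal loss when only type $k$ is present. Take one campaign for each type, and choose among them with probabilities inversely proportional to their volumes. The result is balanced, and its loss is the average of their losses. Thus

$$\ell_{p,\mu}(n)\le\frac1K\sum_k\ell^{(k)}_{p,\mu}(n).\tag{6}$$

Equality holds if the coordinates of $\theta$ are independent. Indeed, a balanced campaign then induces a campaign for type $k$ alone by simulating the other types. The last assertion of Theorem 1 therefore follows from the case $K=1$.

### 6.1 Upper bound

We use the following result.

**Lemma 3 (Huber [15, Theorem 1]).** *Let $c>1$ and $\sigma\in(0,1)$. There is a randomized procedure with the following property for every unknown $x\in[0,(1-\sigma)/c]$. It reads independent Bernoulli$(x)$ variables, at most $9.5c/\sigma$ of them in expectation, and outputs a Bernoulli$(cx)$ variable.*

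Let $m=n_{\rm two}((1-\eta)\epsilon)$. By Lemma 1, there is a balanced poll that makes $Q_k\le m$ queries to type $k$, with $\mathbb E[Q_k]=V$ and

$$\sum_k\mathbb E[(a_k-\theta_k)Q_k]<(1-\eta)\epsilon KV.\tag{7}$$

Set $\delta=\eta/4$ and $r=\lceil\delta s/p\rceil$, so that $p(r-1)\le\delta s$. If $s=p$, then $r=1$. Otherwise $s\le\epsilon/\mu$. In both cases (4) gives

$$w\ge\delta s/2,\qquad\zeta\le\delta\epsilon.$$

Let $A=9.5/(\sigma w)$ and $n=\lceil6AKm/\delta\rceil$. Then $n\le115Km/(\sigma\delta^2s)\le Cm/s$. We construct a campaign for $n$ users per type, in two phases of blocks with cap $r$.

**Simulation phase:** Run the poll. Answer each query to type $k$ by applying Lemma 3, with $c=1/w$, to the purchase indicators of new blocks of type $k$. If $w=1$, use a single block. The lemma applies because $\theta_k\le a_k\le1-\sigma$. Given $\theta$, the answers are independent Bernoulli$(\theta_k)$ variables, and each costs at most $A$ blocks in expectation.

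Abort the phase if it is about to use more than $n/2$ blocks in total. Let $Q'_k\le Q_k$ be the number of completed queries to type $k$, and let $B'_k$ be the number of blocks of that type. Then $\mathbb E[B'_k\mid\theta]\le A\,\mathbb E[Q_k\mid\theta]$. By Markov's inequality, the phase is aborted with probability at most $2AKV/n$. An abort loses at most $m$ queries of each type, so

$$\mathbb E[Q'_k]\ge V-2AKVm/n\ge(1-\delta)V.$$

**Balancing phase:** Set $U=AV/\delta$ and

$$W_k=\frac{U-\mathbb E[B'_k]}{\mathbb E[Q'_k]}\in\Big[0,\ \frac{A}{\delta(1-\delta)}\Big].$$

For each $k$, run $W_kQ'_k$ further blocks of type $k$, rounded randomly to an adjacent integer with the same mean. This needs at most $W_km+1\le n/2$ further users per type.

The total number $B_k$ of blocks of type $k$ satisfies

$$\mathbb E[B_k]=U,\qquad \mathbb E[B_k\mid\theta]\le(A+W_k)\,\mathbb E[Q_k\mid\theta]\le(1+3\delta)\frac UV\,\mathbb E[Q_k\mid\theta].$$

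By Lemma 2, the volume is at most $wU(1+\zeta)$, and the expected number of purchases is $w\sum_k\mathbb E[\theta_kB_k]$. Using (7), the loss is therefore at most

$$\frac{\sum_k\mathbb E[(a_k-\theta_k)B_k]}{KU}+\zeta<(1+3\delta)(1-4\delta)\epsilon+\delta\epsilon<\epsilon.$$

Hence $n_{p,\mu}(\epsilon)\le Cm/s$.

### 6.2 Lower bound

Let $n=n_{p,\mu}(\epsilon)$, $\delta=\eta/12$ and $\beta=Ks/(\sigma\delta)$. If $\beta\ge1$, then (1) gives $n_{\rm two}((1+\eta)\epsilon)\le n\le\beta n\le Csn$, as required.

Assume that $\beta<1$. Then $s<1$, so $\epsilon\le\mu s$. Moreover, $p\le s\le\beta$. Take a balanced campaign with $R<\epsilon KV$. We show that the poll imitating it can be restricted to few users.

**Few looks are repeated:** By (5),

$$R=\sum_k\mathbb E[(a_k-\theta_k)X_k+a_kY_k].\tag{8}$$

Since $a_k\ge\sigma$, we get $\mathbb E[Y_k]\le\epsilon KV/\sigma\le\beta\delta V\le\delta V$. Hence $\mathbb E[X_k]\ge(1-\delta)V$.

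**Few looks are late:** Let $r=\lceil\beta/p\rceil$, so that $\beta\le pr\le2\beta$. Call a recommendation *late* if $j\ge r$, and *early* otherwise. Let $D_k$ and $S_k$ count the looks by type $k$ at late and at early recommendations. By (3), each late recommendation contributes at least $p\sigma(1-e^{-\mu\beta})\ge p\sigma\mu\beta/2$ to the regret. Therefore

$$\sum_k\mathbb E[D_k]\le\frac{2\epsilon KV}{\sigma\mu\beta}\le2\delta V.$$

**Early looks reach few users:** Type $k$ receives at most $nr$ early recommendations. Each is looked at with probability $p$, independently of the past. After any early look, the expected number of further early looks by that type is thus at most $nrp\le2\beta n$. It follows that

$$\mathbb E[S_k(S_k-1)]\le4\beta n\,\mathbb E[S_k]\le4\beta nV.$$

Set $m=\max\{2,\lceil32K\beta n/\delta\rceil\}$. If $S_k>m/2$, then $S_k-1\ge S_k/2>m/4$. Hence

$$\mathbb E\big[S_k\mathbf 1\{S_k>m/2\}\big]\le\frac{16\beta nV}m\le\frac{\delta V}{2K}.$$

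Since $X_k\le S_k+D_k$, one of $S_k$ and $D_k$ is at least $X_k/2$. Therefore

$$\sum_k\mathbb E\big[X_k\mathbf 1\{X_k>m\}\big]\le\sum_k\mathbb E\big[2S_k\mathbf 1\{S_k>m/2\}+2D_k\big]\le5\delta V.\tag{9}$$

**The poll:** Run the imitating poll, but stop it when some type is about to receive its $(m+1)$-th query. Let $X'_k\le X_k$ be the number of queries to type $k$. Then

$$X_k-X'_k\le X_k\mathbf 1\{\max_lX_l>m\}\le\sum_lX_l\mathbf 1\{X_l>m\}.$$

By (9), $V\ge\mathbb E[X'_k]\ge(1-6\delta)V\ge V/(1+\eta)$.

For each query to type $k$, query one more user of that type with probability $V/\mathbb E[X'_k]-1\le\eta$, and ignore the answer. The resulting poll is balanced, has volume $V$, and uses at most $2m$ users per type. By (8), its regret is at most

$$(1+\eta)\sum_k\mathbb E[(a_k-\theta_k)X_k]\le(1+\eta)R<(1+\eta)\epsilon KV.$$

Consequently

$$n_{\rm two}((1+\eta)\epsilon)\le2m\le4+\frac{64K^2sn}{\sigma\delta^2}\le4+Csn.$$

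This completes the proof of Theorem 1. ∎

### 6.3 Proof of Lemma 1

Fix an assignment of types and an algorithm with horizon $T$. Unused items are exchangeable, so we may assume that the algorithm introduces items in the order $1,2,\dots,NT$.

Define a campaign as follows. Choose $I$ uniformly from $\{1,\dots,NT\}$. Run the algorithm with the campaign's item in position $I$, and simulate all other items. This campaign has bounded length and $\mathbb E[L_k]=1/K$ for all $k$. Its expected number of purchases is that of the algorithm divided by $NT$. It is therefore balanced and has the same loss as the algorithm.

For the converse, we show that Campaign-CF asymptotically achieves the loss of any campaign. Truncation at a large length $L_{\max}$ does not increase the volume and changes $\mathbb E[P]$ arbitrarily little. We may thus assume bounded length.

In a similarity exploration step, all users in a set $\mathcal U$ buy with probability $p^{|\mathcal U|}$ times the probability that they all like the item. The law of the purchases therefore determines the joint law of an item's hidden ratings. There are finitely many assignments. Hence, with probability $1-o(1)$, the selected one induces the true joint law. On this event the rest of the run is distributed as if the selected assignment were true.

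After relabeling, one copy makes at most $v=V/(pn)$ recommendations to each user in expectation. Take $B=\lfloor\sqrt{T/v}\rfloor$. In any frame, a user's number of requests is a sum of independent indicators, coming from at most $B$ copies at each stage of the campaign. Its mean and variance are at most $Bv$. The expected excess of the frame's length over $Bv$ is thus at most $N\sqrt{Bv}$.

It follows that the exploration steps and the first $B$ frames overrun time $T$ by $O(T^{3/4})$ steps in expectation. These frames complete all copies launched in the first $B-L_{\max}$ frames. The expected number of purchases up to time $T$ is therefore at least $T\,\mathbb E[P]/v-o(T)$. Dividing by $pNT$ gives $\mathbb E[P]/(KV)-o(1)$. ∎

### 6.4 Proof of Lemma 2

Given $\theta$, the likelihood of the responses factorizes over users. By Bayes' rule, a user of type $k$ who has been silent $j$ times likes the item with probability $h_j(\theta_k)$. This gives the identity in (3).

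The function $h_j$ is non-decreasing. With $z=(q/q_0)^j\le(1-\mu p)^j$, where $z=1$ if $j=0$, we have

$$a_k-h_j(a_k)=\frac{a_k(1-a_k)(1-z)}{1-a_k(1-z)}\ge a_k(1-a_k)(1-z).$$

This gives the inequality in (3), which is trivial if $a_k=1$.

A block ends in a purchase exactly when the user likes the item and looks within $r$ attempts. Its expected length is $\sum_{j<r}(\theta_kq^j+(1-\theta_k)q_0^j)$. This has the stated form with $\zeta=\frac pw\sum_{j<r}(q_0^j-q^j)$. The bounds (4) follow from $w\ge pr-\binom r2p^2$ and $q_0^j-q^j\le j\mu p$. ∎

## 7 Proof of Theorem 2

By the equality case of (6), we may take $K=1$. Let $g=a-b$. Subscripts $a$ and $b$ denote conditioning on $\theta$. For $0<y<x<1$, define

$$d(y,x)=\int_y^x\frac{t-y}{t}\,dt=x-y-y\log\frac xy.$$

The Kullback–Leibler divergence between Bernoulli variables is $\mathrm{kl}(y,x)=\int_y^x\frac{t-y}{t(1-t)}\,dt$, so

$$d(y,x)\le\mathrm{kl}(y,x)\le\frac{d(y,x)}{1-x}.\tag{10}$$

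Expanding the logarithm gives $d(y,x)=(x-y)\,\phi(1-y/x)$, where $\phi(z)=\sum_{i\ge1}\frac{z^i}{i(i+1)}\in[z/2,z]$. In particular $\kappa=d(b,a)/g=\phi(g/a)$, and $\Gamma\asymp1/(\nu\Delta)$.

### 7.1 Upper bound

Fix a cap $r$ with $p(r-1)\le1$. Let $\Lambda_t$ be the log-likelihood ratio of $\theta=a$ against $\theta=b$, computed from the purchase indicators of the first $t$ blocks in an unlimited sequence. Let $\tau$ be the first $t$ with $\Lambda_t<0$, and run $\min\{\tau,n\}$ blocks. This is a threshold campaign, since $\Lambda_t$ is linear in $t$ and the number of purchases.

Under $b$, the walk $\Lambda_t$ has drift $-\mathrm{kl}(bw,aw)\le-w\kappa g$, so $\mathbb E_b[\tau]<\infty$. Also $e^{\Lambda_\tau}\ge\frac{1-aw}{1-bw}\ge1-aw$. A change of measure, the inequality $1-e^{-x}\ge xe^{-x}$, and Wald's identity give

$$\mathbb P_a[\tau=\infty]=\mathbb E_b[1-e^{\Lambda_\tau}]\ge(1-aw)\,\mathbb E_b[-\Lambda_\tau]\ge(1-aw)\,w\kappa g\,\mathbb E_b[\tau].$$

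Let $\omega$ be the share of the expected number of blocks that is spent on non-likable items. Then

$$\omega\le\frac{(1-\nu)\,\mathbb E_b[\tau]}{\nu n\,\mathbb P_a[\tau=\infty]}\le\frac{\Gamma}{g(1-aw)nw}.$$

By Lemma 2, a block contributes at least $w$ to the volume and $w[a-\theta+a(1-\theta)\zeta]$ to the regret. Since $a+b=1$,

$$\ell_{p,1}(n)\le(1-\omega)ab\zeta+\omega(g+a^2\zeta)\le ab\zeta+\frac{(1+a\zeta)\Gamma}{(1-aw)nw}.\tag{11}$$

For (i), put $x=\Gamma/n$. The choice $r=1$ gives a loss of at most $4x/p$. If $x\le1$, the choice $r=\lceil\sqrt x/p\rceil$ gives $\zeta\le\sqrt x$ and $w\ge\sqrt x/2$, and thus a loss of at most $17\sqrt x$. For $x>1$ this bound is trivial. Finally, recommending only new items gives a loss of at most $2\Delta$.

For (ii), the choice $r=\lceil1/(p\sqrt n)\rceil$ shows that $\Phi\to0$. A minimizing $r$ therefore satisfies $pr\to0$. By (4), $w=(1-o(1))pr$ and $\zeta\le(1+o(1))p(r-1)/2$. Hence (11) is at most $(1+o(1))\Phi$.

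### 7.2 Lower bound

The key step is that, on a non-likable item, a repeated recommendation yields no more information per unit of regret than a first one. The following lemma is proven in Section 7.3.

**Lemma 4 (First recommendations are the most informative).** *If $\Delta\le1/4$ and $\mu=1$, then $d(h_j(b),h_j(a))\le\kappa\,(a-h_j(b))$ for all $j\ge0$, where $d(0,0)=0$.*

Consider a campaign of bounded length $L$ whose loss is below some $\epsilon\le g/8$. Let $\rho_\theta=\mathbb E_\theta\sum_{\rm recs}(a-h_j(\theta))$. By (3),

$$\nu\rho_a+(1-\nu)\rho_b<\epsilon\big(\nu\,\mathbb E_a[L]+(1-\nu)\,\mathbb E_b[L]\big),\qquad\rho_b\ge g\,\mathbb E_b[L]>0.\tag{12}$$

Set $c_j=ab(1-q^j)\le a-h_j(a)$, and define

$$Z=\sum_{\rm recs}(\epsilon-c_j)_+,\qquad G=n\sum_{j\ge0}(\epsilon-c_j)_+.$$

Here $G$ is finite because $\epsilon\le\frac1{16}<\frac3{16}\le ab$. Each user contributes each value of $j$ at most once, so $0\le Z\le\min\{G,\epsilon L\}$. Moreover $\epsilon\,\mathbb E_a[L]-\rho_a\le\mathbb E_a[Z]$. Thus (12) implies

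$$\mathbb E_a[Z]\ge\frac{1-\nu}{\nu}\Big(1-\frac\epsilon g\Big)\rho_b.\tag{13}$$

Let $\mathrm{KL}=\mathrm{KL}(\mathbb P_b\|\mathbb P_a)$ be the divergence between the two laws of the campaign's transcript. The chain rule, (10) and Lemma 4 give

$$\mathrm{KL}=\mathbb E_b\sum_{\rm recs}\mathrm{kl}\big(ph_j(b),ph_j(a)\big)\le\frac{p\kappa}{1-pa}\,\rho_b.$$

For $\lambda>0$, the Donsker–Varadhan inequality and the convexity of the exponential give

$$-\frac{\lambda\,\mathbb E_b[Z]}G\le\mathrm{KL}+\log\mathbb E_a[e^{-\lambda Z/G}]\le\mathrm{KL}-(1-e^{-\lambda})\frac{\mathbb E_a[Z]}G.$$

Insert (13), the bound on $\mathrm{KL}$, and $\mathbb E_b[Z]\le\epsilon\rho_b/g$. Divide by $\rho_b$ and use $(1-\nu)/\nu\ge1$. This yields

$$pG\ge\chi\Gamma,\qquad\text{where }\ \chi=(1-pa)\Big[(1-e^{-\lambda})\Big(1-\frac\epsilon g\Big)-\frac{\lambda\epsilon}g\Big].$$

Let $r\ge1$ be the number of indices $j$ with $c_j<\epsilon$. For those indices, $q^j>1-\epsilon/(ab)$ and $c_j\ge ab\,pj\,q^j$. Since $G=n(r\epsilon-\sum_{j<r}c_j)$, we obtain

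$$\epsilon\ \ge\ \chi\,\frac{\Gamma}{npr}+\Big(1-\frac{\epsilon}{ab}\Big)\frac{ab}2\,p(r-1).\tag{14}$$

For (i), take $\lambda=1$. Then $\chi\ge1/10$ and $1-\epsilon/(ab)\ge2/3$. Hence $\ell_{p,1}(n)\ge\min\{\Delta/4,\Phi/10\}$. Treating $r=1$ and $r\ge2$ separately shows that $\Phi\ge\min\{\Gamma/(np),\sqrt{ab\Gamma/n}\}$. This proves (i).

For (ii), it suffices to consider $\epsilon\le\Phi\to0$. With $\lambda=\Phi^{-1/2}$, both $\chi$ and $1-\epsilon/(ab)$ tend to one. Hence $\ell_{p,1}(n)\ge(1-o(1))\Phi$. ∎

If an algorithm never repeats a recommendation, only $j=0$ occurs in its campaign. The same argument then applies with $G=n\epsilon$ and gives (14) with $r=1$. This is the bound quoted in Section 4.1.

### 7.3 Proof of Lemma 4

The case $q^j=0$ is trivial. Otherwise write $q^j=e^{-t}$, and regard

$$x=h_j(a)=\frac{ae^{-t}}{ae^{-t}+b},\qquad y=h_j(b)=\frac{be^{-t}}{be^{-t}+a}$$

as functions of $t\ge0$. They satisfy $x'=-x(1-x)$ and $y'=-y(1-y)$. Let $f=d(y,x)$. The claim $f\le\kappa(a-y)$ holds with equality at $t=0$, so it suffices to show that $f'\le\kappa y(1-y)$.

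Differentiation gives

$$f'=-(1-x)(x-y)+y(1-y)\log\frac xy=(x-y)^2-(1-y)f.$$

Since $y/x\le b/a$ and $\phi$ is increasing, $f\ge\kappa(x-y)$. It therefore suffices to show that

$$(x-y)^2\le\kappa\,x(1-y).$$

Using $a+b=1$, we have

$$x-y=\frac g{a^2}\,x(1-y)\qquad\text{and}\qquad x-y=\frac{g}{a^2+b^2+2ab\cosh t}\le g.$$

Thus $(x-y)^2\le z^2x(1-y)$ with $z=g/a\le2/3$. It remains to check that $z^2\le\phi(z)=\kappa$. The first five terms of the series give

$$\frac{\phi(z)}z-z\ge\frac12-\frac{5z}6+\frac{z^2}{12}+\frac{z^3}{20}+\frac{z^4}{30}.$$

The right-hand side is decreasing on $[0,1]$ and equals $7/2430>0$ at $z=2/3$. ∎

## 8 Proof of Proposition 1

By (6), we may take $K=1$. Let $a'=a_1-\gamma$. Fix a cap $r$ with $p(r-1)\le1$, and set $\epsilon=(\nu nw)^{-1/2}$. We claim that

$$\ell_{p,\mu}(n)\le\gamma+\epsilon+p(r-1)/2.\tag{15}$$

This is trivial if $a'\le\epsilon$. Otherwise run the threshold campaign with $\vartheta=(a'-\epsilon)w$. Let $S_t$ be the number of purchases in the first $t$ blocks minus $\vartheta t$, with the walk continued after the campaign stops. Let $\tau\le n$ be the number of blocks that are run. We always have $S_\tau\ge-w$.

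Condition on some $\theta\ge a'$, so that the drift of $S_t$ is at least $\epsilon w$. The running maximum of the walk grows by at most one at each strict record. By time reversal, a strict record occurs at time $t$ with probability $\mathbb P_\theta[S_1,\dots,S_t>0]$. Hence

$$\epsilon wn\le\mathbb E_\theta\Big[\max_{0\le t\le n}S_t\Big]\le\sum_{t=1}^n\mathbb P_\theta[S_1,\dots,S_t>0]\le\mathbb E_\theta[\tau].$$

Wald's identity now gives $\mathbb E_\theta[S_\tau]\ge\epsilon^2w^2n=w/\nu$. Averaging over $\theta$ yields $\mathbb E[S_\tau]\ge0$, that is, $\mathbb E[P]\ge\vartheta\,\mathbb E[\tau]$.

The volume is at most $pr\,\mathbb E[\tau]$. By (4),

$$\frac{\mathbb E[P]}V\ge(a'-\epsilon)\frac w{pr}\ge a'-\epsilon-\frac{p(r-1)}2,$$

which proves (15).

The choice $r=1$ gives the bound $\gamma+(\nu np)^{-1/2}$. For the other bound, let $y=(\nu n)^{-1/3}$, which we may assume is at most one. The choice $r=\lceil y/p\rceil$ gives $w\ge y/2$, so (15) is at most $\gamma+\sqrt2\,y+y/2\le\gamma+2y$. ∎
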